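\documentclass{article}

\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\title{A short proof of the error bounds for balanced truncation and singular perturbation approximation of stable linear systems with additive L\'evy noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\QM}{\mathcal{Q}_M}
\newcommand{\expn}{\operatorname{e}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\trace}{\operatorname{tr}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}

\begin{document}
\maketitle

\begin{abstract}
Balanced truncation (BT) and singular perturbation approximation (SPA) reduce the dimension of an asymptotically stable linear system with positive definite Gramians. For systems that start at zero and are driven by additive, square integrable, mean zero L\'evy noise, Redmann and Freitag bounded the output error of BT, and of their version of SPA, by traces involving the neglected Hankel singular values. We obtain both bounds from one short computation, in which the observability Lyapunov equation is evaluated on the error of the impulse response and then integrated. No Gramian of the reduced model and no theorem on the preservation of asymptotic stability is needed. The gap in the Hankel singular values, assumed in the original theorems, serves only to ensure that SPA is defined.
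\end{abstract}

\paragraph{Keywords:} model order reduction, balanced truncation, singular perturbation approximation, error bounds, L\'evy process, Lyapunov equations.

\paragraph{AMS Subject Classifications} Primary 93B11, 93E03. Secondary 60G51, 15A24.

\section{Introduction}

Sampling a stochastic differential equation (SDE) with many state variables is expensive, and model order reduction (MOR) looks for a small equation with nearly the same output. Two classical techniques are balanced truncation (BT) \cite{moore} and singular perturbation approximation (SPA) \cite{liuanderson}; see \cite{antoulas} for background. Both begin with a change of coordinates that turns the reachability and observability Gramians into one diagonal matrix $\diag(\Sigma_1,\Sigma_2)$. They then eliminate the states belonging to $\Sigma_2$, which holds the small Hankel singular values (HSVs).

Redmann and Freitag \cite{rf} adapted the two techniques to systems
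\begin{equation}\label{sys}
dx(t)=Ax(t)\,dt+B\,dM(t),\quad x(0)=0,\qquad y(t)=Cx(t),
\end{equation}
with an asymptotically stable matrix $A$ and a square integrable mean zero L\'evy process $M$. Their main results \cite[Theorems 2.10 and 2.11]{rf} assume positive definite Gramians and a gap between the retained and the neglected HSVs. They bound the mean output error, uniformly in time, by $(\trace(\Sigma_2W))^{1/2}$, where $W$ is an explicit matrix that depends on the method.

The proofs in \cite{rf} first invoke the theorems that BT and SPA preserve asymptotic stability \cite{pernebo,liuanderson}. The squared error is then expanded into three traces, containing the full, the reduced and a mixed Gramian. Finally, blocks of several Lyapunov and Sylvester equations are substituted into one another until all terms with $\Sigma_1$ have cancelled. This is done separately for each method, and for SPA the block inverse of $A$ is needed as well. The BT bound has a deterministic predecessor \cite[Lemma 7.13]{antoulas}, and related bounds for nonzero initial states are given in \cite{bgm,dhq}. The time-limited version in \cite{rk} is again proved by the three-trace expansion. Bounds of this type for Galerkin reduced models that need not be asymptotically stable appear in \cite{rpd}, where the existence of the reduced Gramian is established first.

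In this paper we prove both theorems of \cite{rf} at once, without expanding the square. In the observability equation, the entire contribution of $\Sigma_1$ to the squared error of the impulse response is minus the derivative of a nonnegative function that vanishes at time zero. After integration it can be discarded, and what remains is the bound.

The quadratic function that we differentiate is not new. It comes from time domain proofs of a different estimate, the $L^2$ gain bound by twice the sum of the neglected HSVs; see Sandberg and Rantzer \cite{sr} and Redmann \cite{redtl} for BT. The closest earlier computation is \cite[Section 2.1]{redspa}, which uses the same function and the same state error for SPA. Those proofs treat controlled trajectories and combine the computation with a second estimate, based on the inverse reachability Gramian. Our contribution is the observation that, for the impulse response, the first computation alone gives both trace formulas and makes the stability theorems unnecessary.

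Section \ref{sec:rom} writes the two reduced models in a common form, and Section \ref{sec:bounds} proves the error bounds. The only tool from stochastic analysis, apart from variation of constants, is Ito's isometry, which is stated in Appendix \ref{app}.

\section{Balancing and error analysis for linear SDEs with additive L\'evy noise}

We consider (\ref{sys}) with $A\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. Throughout, all eigenvalues of $A$ have negative real part, and $M$ is an $\R^m$-valued square integrable L\'evy process with mean zero. Its covariance matrix $\QM=\E[M(1)M^T(1)]$ may be singular.

\subsection{Gramians and reduced order models}\label{sec:rom}

The Gramians $P$ and $Q$ are the solutions of $AP+PA^T=-B\QM B^T$ and $A^TQ+QA=-C^TC$. As in \cite{rf}, we assume $P,Q>0$. Both methods are defined in balanced coordinates $Tx$, in which the two Gramians equal $\Sigma=\diag(\sigma_1,\ldots,\sigma_n)$ with $\sigma_1\geq\ldots\geq\sigma_n>0$. The output does not depend on the coordinates, so from now on $(A,B,C)$ denotes the balanced realisation:
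\begin{align}
A\Sigma+\Sigma A^T&=-B\QM B^T,\label{reach}\\
A^T\Sigma+\Sigma A&=-C^TC.\label{obs}
\end{align}
We fix $1\leq r<n$ and partition
\[
A=\begin{bmatrix}A_{11}&A_{12}\\A_{21}&A_{22}\end{bmatrix},\quad
B=\begin{bmatrix}B_1\\B_2\end{bmatrix},\quad
C=\begin{bmatrix}C_1&C_2\end{bmatrix},\quad
\Sigma=\begin{bmatrix}\Sigma_1&\\&\Sigma_2\end{bmatrix},\quad
x=\begin{bmatrix}x_1\\x_2\end{bmatrix},
\]
with $A_{11}\in\R^{r\times r}$. Each method drops the equation for $x_2$ and substitutes $-Kx_1$ for $x_2$, with a suitable matrix $K$. The reduced model is
\begin{equation}\label{rom}
dx_r(t)=A_rx_r(t)\,dt+B_1\,dM(t),\quad x_r(0)=0,\qquad y_r(t)=C_rx_r(t),
\end{equation}
where $A_r=A_{11}-A_{12}K$ and $C_r=C_1-C_2K$. Setting $L=A_{21}-A_{22}K$, we have
\begin{equation}\label{V}
AV=\begin{bmatrix}A_r\\L\end{bmatrix}\quad\text{and}\quad CV=C_r\quad\text{for}\quad V=\begin{bmatrix}I\\-K\end{bmatrix}.
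\end{equation}

\paragraph{Balanced truncation} This is the choice $K=0$, for which $L=A_{21}$.

\paragraph{Singular perturbation approximation} This is the choice $K=A_{22}^{-1}A_{21}$, for which $L=0$. We always mean this version of SPA, introduced in \cite{rf}. Unlike the deterministic one, it keeps the input matrix $B_1$ and has no feedthrough term.

\medskip

SPA is defined only if $A_{22}$ is invertible. The next lemma shows that this follows from the gap condition of \cite{rf}, and it has no other role in the paper. Its proof is the argument of Pernebo and Silverman \cite{pernebo}, specialised to the eigenvalue zero.

\begin{lem}\label{inv}
If $\sigma_r\neq\sigma_{r+1}$, then $A_{22}$ is invertible.
\end{lem}
\begin{proof}
Let $v\in\ker A_{22}$ and $w=\left[\begin{smallmatrix}0\\v\end{smallmatrix}\right]$. Then $Aw=\left[\begin{smallmatrix}A_{12}v\\0\end{smallmatrix}\right]$, so $w^T\Sigma Aw=w^T\Sigma^3Aw=0$. A symmetric semidefinite matrix annihilates every vector at which its quadratic form vanishes. Hence (\ref{obs}) gives $A^T\Sigma w=-\Sigma Aw$. The quadratic form of (\ref{reach}) at $\Sigma w$ is therefore $-2w^T\Sigma^3Aw=0$, which gives $A\Sigma^2w=-\Sigma A^T\Sigma w=\Sigma^2Aw$. In blocks,
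\[
A_{12}\Sigma_2^2v=\Sigma_1^2A_{12}v,\qquad A_{22}\Sigma_2^2v=0.
\]
Thus $\ker A_{22}$ is invariant under $\Sigma_2^2$. If it were nontrivial, we could choose $v$ to be an eigenvector of $\Sigma_2^2$. Since $\Sigma_1^2$ and $\Sigma_2^2$ share no eigenvalue, the first equation would force $A_{12}v=0$. Then $Aw=0$, although $A$ is invertible.
\end{proof}

\subsection{A common proof of the bounds for BT and SPA}\label{sec:bounds}

We work with the impulse responses of the two state equations and the resulting output error,
\[
X(t)=\begin{bmatrix}X_1(t)\\X_2(t)\end{bmatrix}=\expn^{At}B\QM^{\frac12},\qquad
Z(t)=\expn^{A_rt}B_1\QM^{\frac12},\qquad H=CX-C_rZ.
\]
Variation of constants gives $y(t)-y_r(t)=\int_0^t\big(C\expn^{A(t-s)}B-C_r\expn^{A_r(t-s)}B_1\big)\,dM(s)$. By Ito's isometry (\ref{ito}),
\begin{equation}\label{iso}
\E\|y(t)-y_r(t)\|^2=\int_0^t\|H(s)\|_F^2\,ds,
\end{equation}
where $\|\cdot\|$ is the Euclidean and $\|\cdot\|_F$ the Frobenius norm. The bounds are expressed through the mixed Gramian
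\begin{equation}\label{Pg}
P_g=\begin{bmatrix}P_{g,1}\\P_{g,2}\end{bmatrix}=\int_0^\infty X(t)Z^T(t)\,dt,\qquad P_{g,1}\in\R^{r\times r}.
\end{equation}
Since we use balanced coordinates, this is the matrix called $TP_g$ in \cite{rf}.

\begin{prop}\label{main}
Suppose that $K=0$ or $L=0$. Then the integral (\ref{Pg}) converges and
\begin{equation}\label{bound}
\int_0^\infty\|H(t)\|_F^2\,dt\leq\trace\Big(\Sigma_2\big(B_2\QM B_2^T+2P_{g,2}L^T-2(A_{21}P_{g,1}+A_{22}P_{g,2})K^T\big)\Big).
\end{equation}
Equality holds if $A_r$ is asymptotically stable.
\end{prop}
\begin{proof}
For $S>0$ write $\langle U,W\rangle_S=\trace(SUW^T)$, and let $\|\cdot\|_S$ be the norm of this inner product. By (\ref{obs}), every matrix $U$ with $n$ rows satisfies
\begin{equation}\label{energy}
\|CU\|_F^2=-2\langle U,AU\rangle_\Sigma.
\end{equation}
We apply this twice, using (\ref{V}) and the fact that $\langle KZ,LZ\rangle_{\Sigma_2}=0$ by assumption.

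For $U=VZ$ it reads $\|C_rZ\|_F^2=-\frac{d}{dt}\|Z\|_{\Sigma_1}^2$. So $\|Z(t)\|^2_{\Sigma_1}$ is nonincreasing, with a limit $\delta\geq0$. In particular $Z$ is bounded. As $X$ decays exponentially, (\ref{Pg}) converges absolutely.

For $U=X-VZ$ we have
\[
U=\begin{bmatrix}X_1-Z\\X_2+KZ\end{bmatrix},\qquad
AU=\begin{bmatrix}\dot X_1-\dot Z\\\dot X_2-LZ\end{bmatrix},\qquad CU=H,
\]
and (\ref{energy}) becomes
\begin{equation}\label{key}
\|H\|_F^2=-\frac{d}{dt}\Big(\|X_1-Z\|_{\Sigma_1}^2+\|X_2\|_{\Sigma_2}^2\Big)+2\langle X_2,LZ\rangle_{\Sigma_2}-2\langle\dot X_2,KZ\rangle_{\Sigma_2}.
\end{equation}
We integrate over $[0,\infty)$. The expression in parentheses equals $\trace(\Sigma_2B_2\QM B_2^T)$ at $t=0$, because $X_1(0)=Z(0)$, and it tends to $\delta$ as $t\to\infty$. By (\ref{Pg}) and $\dot X_2=A_{21}X_1+A_{22}X_2$, the last two terms of (\ref{key}) integrate to the last two terms of (\ref{bound}). Hence the left side of (\ref{bound}) equals the right side minus $\delta$. If $A_r$ is asymptotically stable, then $\delta=0$.
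\end{proof}

Inserting the two choices of $K$ gives \cite[Theorems 2.10 and 2.11]{rf}.

\begin{thm}\label{thm}
Let $A$ be asymptotically stable, let $M$ be a square integrable mean zero L\'evy process, and let $P,Q>0$. Denote the output of (\ref{rom}) by $y_{BT}$ or $y_{SPA}$ according to the method, and let $P_g$ be the corresponding matrix (\ref{Pg}).
\begin{itemize}
\item[(a)] For BT,
\[
\sup_{t\geq0}\E\|y(t)-y_{BT}(t)\|\leq\Big(\trace\big(\Sigma_2(B_2\QM B_2^T+2P_{g,2}A_{21}^T)\big)\Big)^{\frac12}.
\]
\item[(b)] If $A_{22}$ is invertible, and in particular if $\sigma_r\neq\sigma_{r+1}$, then
\begin{align*}
&\sup_{t\geq0}\E\|y(t)-y_{SPA}(t)\|\\
&\qquad\leq\Big(\trace\big(\Sigma_2(B_2\QM B_2^T-2(A_{22}P_{g,2}+A_{21}P_{g,1})(A_{22}^{-1}A_{21})^T)\big)\Big)^{\frac12}.
\end{align*}
\end{itemize}
In both cases the right side also bounds $\sup_{t\geq0}(\E\|y(t)-y_r(t)\|^2)^{1/2}$, and it equals this supremum if $A_r$ is asymptotically stable.
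\end{thm}
\begin{proof}
By the Cauchy--Schwarz inequality and (\ref{iso}),
\[
\sup_{t\geq0}\big(\E\|y(t)-y_r(t)\|\big)^2\leq\sup_{t\geq0}\E\|y(t)-y_r(t)\|^2=\int_0^\infty\|H(t)\|_F^2\,dt.
\]
Apply Proposition \ref{main} with $(K,L)=(0,A_{21})$ for (a), and with $(K,L)=(A_{22}^{-1}A_{21},0)$ for (b). Lemma \ref{inv} shows that (b) covers the case $\sigma_r\neq\sigma_{r+1}$.
\end{proof}

As in \cite{rf}, $P_g$ can be computed from the Sylvester equation
\[
AP_g+P_gA_r^T=-B\QM B_1^T,
\]
which results from integrating $\frac{d}{dt}(XZ^T)$. Its solution is unique even without a gap. Indeed, the first use of (\ref{energy}) shows that every solution of $\dot z=A_rz$ is bounded. So $A_r$ has no eigenvalue with positive real part, and the spectra of $A$ and $-A_r$ are disjoint.

The reduced models covered by Theorem \ref{thm} need not be asymptotically stable. For example, $A=\left[\begin{smallmatrix}0&1\\-1&-1/2\end{smallmatrix}\right]$, $B=C^T=\left[\begin{smallmatrix}0\\1\end{smallmatrix}\right]$ and $\QM=1$ define an asymptotically stable balanced system with $\Sigma=I$, and BT with $r=1$ gives $A_r=0$.

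\section{Conclusions}

For asymptotically stable systems with positive definite Gramians, zero initial state and additive, square integrable, mean zero L\'evy noise, we have derived both error bounds of \cite{rf} by integrating the single identity (\ref{key}). The two methods are the two cases $K=0$ and $L=0$ of this identity. Its proof uses only that the observability Gramian is positive definite and block diagonal. The reachability equation and the gap between the HSVs are needed only to show that the SPA model exists.

\appendix

\section{Ito's isometry}\label{app}

Let $M$ be an $\R^m$-valued square integrable mean zero L\'evy process with covariance matrix $\QM$, and let $F:[0,t]\to\R^{p\times m}$ be deterministic and continuous. Then
\begin{equation}\label{ito}
\E\Big\|\int_0^tF(s)\,dM(s)\Big\|^2=\int_0^t\big\|F(s)\QM^{\frac12}\big\|_F^2\,ds,
\end{equation}
see \cite{pz}. For step functions this holds because increments of $M$ over disjoint intervals are independent and centred, and an increment over an interval of length $h$ has covariance $h\QM$. The general case follows by taking the $L^2$ limit that defines the integral.

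\end{document}
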